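# Replicable Uniformity Testing with One Bit per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Ye showed that a uniformity tester on $[n]$ can be made $\rho$-replicable at a cost of about $1/\rho$ in the leading term, rather than the generic $1/\rho^2$. Their tester relies on coincidences among pooled samples. It also ignores the labels of the domain, a symmetry later shown to be free. We ask what remains of these two facts when samples are never pooled, and each is reported through one bit or an $\alpha$-locally private message.

The linear overhead survives, but only for testers that are both interactive and asymmetric. The sample complexity is
$$\frac{n}{\alpha^2\varepsilon^2\rho^{1+o(1)}}+\Theta\Big(\frac1{\alpha^2\varepsilon^2\rho^2}\Big),$$
with $\alpha=1$ for one-bit messages. For non-interactive testers it is $\Theta(n/(\alpha^2\varepsilon^2\rho^2))$. On large domains, the same quadratic cost holds for symmetric testers, however many rounds they use. Without replicability, neither restriction costs more than a constant factor. Our algorithm perturbs the total variation statistic by a Ruelle probability cascade stored in the shared seed.

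## 1 Introduction

In uniformity testing we receive samples from a distribution $\mathbf p$ on $[n]$ and must decide whether it is the uniform distribution $U_n$ or is $\varepsilon$-far from it in total variation (TV) distance. An ordinary tester may answer erratically when neither case holds. Replicability [14] rules this out: two runs that share a random seed but use independent samples must agree with probability $1-\rho$, for every $\mathbf p$.

Any tester becomes replicable if we repeat it $O(\rho^{-2})$ times and compare its rejection rate with a shared random threshold [14, 1]. Liu and Ye [15] found that uniformity testing is cheaper, with sample complexity $\tilde O(\sqrt n\,\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$. They proved this nearly optimal among testers that are invariant under relabeling of $[n]$, and asked whether other testers can do better. They cannot [1, 11]. In fact, Aamand et al. [1] show that every replicable uniformity tester can be symmetrized at no cost.

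Both the linear overhead and the symmetrization need the whole data set in one place. The former counts repeated elements. The latter evaluates the tester on the same data under all seeds and relabelings. Neither is available to a laboratory whose subjects give only a single, possibly randomized, yes/no answer. We determine the cost of replicability for such laboratories.

**Definition 1.1 (Local Replicable Uniformity Testing).** A *local tester* has $m$ users holding independent samples $X_s\sim\mathbf p$. User $s$ sends one message $Y_s\sim W_s(\cdot\mid X_s)$ from a finite alphabet. The channel $W_s$ may depend on a seed $r$, on fresh public coins $\omega$, and on earlier messages. The verdict is a function of $r$, $\omega$ and the messages. The tester is

- *one-bit* if all alphabets have size two;
- *$\alpha$-private* if $W_s(y\mid i)\le e^\alpha W_s(y\mid i')$ for all $s,y,i,i'$;
- *non-interactive* if its channels do not depend on earlier messages.

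It solves the *$(n,\varepsilon,\rho)$ problem* if it accepts $U_n$ with probability at least $1-\rho$, rejects each $\varepsilon$-far distribution with probability at least $1-\rho$, and, for every $\mathbf p$, two runs that share only $r$ agree with probability at least $1-\rho$.

Throughout, $n\ge2$ and $\alpha\in(0,1]$. In lower bounds for one-bit testers, read $\alpha=1$.

### 1.1 Relationship with Non-Replicable Local Testing

Without replicability, the sample complexity is $\Theta(n/(\alpha^2\varepsilon^2))$. Non-interactive public-coin testers attain it [2], and sequential interaction does not improve it [4, 7, 3]. Label invariance is also free, because a laboratory can permute the domain using its fresh coins.

For the replicable problem, the best bounds that we know to follow from earlier work are
$$\Omega\Big(\frac n{\alpha^2\varepsilon^2}\Big)+\tilde\Omega\Big(\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\Big)\;\le\; m\;\le\; O\Big(\frac n{\alpha^2\varepsilon^2\rho^2}\Big).$$
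For large $n$, these allow any overhead between $1$ and $\rho^{-2}$.

### 1.2 Our Results

Our main result is that a nearly linear overhead is possible without ever comparing two samples.

**Theorem 1.2 (Upper Bound).** *Let $\varepsilon\in(0,1/2)$, $\rho\in(0,1/20)$, and let $1\le h\le\log(1/\rho)$ be an integer. Algorithm 1 is one-bit and $\alpha$-private, uses $h+2$ rounds, and solves the $(n,\varepsilon,\rho)$ problem with*
$$m\le\frac{n}{\alpha^2\varepsilon^2\rho}\cdot\rho^{-2/h}\Big(\log\frac1\rho\Big)^{O(h)}+O\Big(\frac1{\alpha^2\varepsilon^2\rho^2}\Big).$$

For $h\approx\sqrt{\log(1/\rho)/\log\log(1/\rho)}$, the extra factor is $\exp\big(O(\sqrt{\log(1/\rho)\log\log(1/\rho)})\big)=\rho^{-o(1)}$. It does not depend on $n$, $\varepsilon$ or $\alpha$. Up to this factor, both terms are necessary.

**Theorem 1.3 (Lower Bound).** *There is an absolute constant $c_0>0$ such that, for $\varepsilon,\rho\le c_0$, every one-bit or $\alpha$-private tester for the $(n,\varepsilon,\rho)$ problem has*
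$$m=\Omega\Big(\frac n{\alpha^2\varepsilon^2\rho}+\frac1{\alpha^2\varepsilon^2\rho^2}\Big).$$

We next identify what the saving depends on. The following notion is implied by the symmetry used in [15], and it is the consequence of symmetry that their lower bound uses.

**Definition 1.4 (Symmetric Testers).** A local tester is *symmetric* if, for each fixed seed $r$, its probability of accepting $\mathbf p$ is unchanged when the labels of $\mathbf p$ are permuted.

**Theorem 1.5 (Interaction and Asymmetry Are Both Needed).** *Let $\varepsilon,\rho\le c_0$. In the one-bit and $\alpha$-private models, the $(n,\varepsilon,\rho)$ problem has sample complexity $\Theta(n/(\alpha^2\varepsilon^2\rho^2))$*

*(a) for non-interactive testers;*

*(b) for symmetric testers, with any number of rounds, provided $n\ge\rho^{-7}$.*

So Liu and Ye's question about symmetry has the opposite answer for local testers. Symmetry can cost a factor $\rho^{-1+o(1)}$.

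### 1.3 Limitations, Discussion, and Future Work

We do not know whether the factor $\rho^{-o(1)}$ is needed, and we have not optimized the condition $n\ge\rho^{-7}$. Our results concern sample complexity. The seed is a table that can have size exponential in $1/\rho$, and we do not claim a polynomial running time. Each user speaks once, and the lower bounds do not address protocols that return to a user. It would be interesting to interpolate between our bounds and those of [15] using $b$-bit messages.

### 1.4 Technical Overview

This subsection gives intuition only.

**The obstacle for the total variation statistic.** Random hashing reduces $\mathbf p-U_n$ to a vector $v$ with $d\approx1/\rho$ coordinates. Scale $v$ so that $\|v\|_1\gtrsim d$ for far distributions. With $n/(\alpha^2\varepsilon^2\rho)$ users, we can measure every coordinate of $v$ to constant accuracy. For the same cost, we can measure one signed sum $\langle w,v\rangle$, $w\in\{\pm1\}^d$, to constant accuracy.

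A random threshold with range $d$ requires error $\rho d=O(1)$. A single signed sum is therefore measured well enough. The statistic $\|v\|_1=\max_w\langle w,v\rangle$ is not, because the two runs disagree on a constant fraction of the signs, and their estimates differ by about $\sqrt d$.

**A perturbed statistic.** We use $\Psi(v)=\max_w(\langle w,v\rangle+b(w))$, where $b$ is part of the seed. We construct $b$ on a tree over the coordinates so that it has two properties.

1. For each $v$, $\Psi(v)$ is a smoothed version of $\|v\|_1$ plus noise whose law does not depend on $v$. The noise is much larger than $1$, but it is the same in both runs.
2. The restriction of the maximizer to each subtree is among the $O(\log(1/\rho))$ best words of that subtree. A beam search can therefore find it using measurements of accuracy $d^{-o(1)}$.

The perturbation is a finite form of Ruelle's cascade [17], and the same stable variables underlie nested logit models [10]. The idea of learning a linear functional in one round and measuring it in the next is due to Butucea, Rohde and Steinberger [9]. The cascade is what lets two runs select the same functional, or functionals of almost the same score.

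**Sample complexity lower bounds.** As in [14, 15], we fix the seed and gradually scale up a Paninski perturbation [16]. Let $B\approx m\alpha^2\varepsilon^2/n$. A local transcript has a log-concave likelihood, so we replace the usual random signs by a log-concave prior. We show that the transcript then has Fisher information $O(B)$ about the normalized scale. Consequently, the average acceptance probability is near $1/2$ on an $\Omega(B^{-1/2})$ fraction of scales.

At each such scale, the tester is undecided on an $\Omega(B^{-1/2})$ fraction of instances. This step uses isoperimetry, whose connection with replicability was developed in [13]. Multiplying gives $\rho=\Omega(1/B)$. A symmetric tester is undecided on a constant fraction of these instances, which gives $\rho=\Omega(B^{-1/2})$.

## 2 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. A standard Gumbel variable satisfies $\Pr[G\le z]=\exp(-e^{-z})$.

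**Fact 2.1 (Gumbel Maxima).** Let $G_w$ be independent standard Gumbel variables indexed by a finite set, and let $z_w\in\mathbb R$. The maximizer of $z_w+G_w$ equals $w$ with probability proportional to $e^{z_w}$. The maximum minus $\log\sum_we^{z_w}$ is standard Gumbel.

**Fact 2.2.** Let $\mu$ be a probability measure with density proportional to $e^{-U}$ on an open convex subset of $\mathbb R^N$, where $U$ is smooth and $\nabla^2U\succ0$.

(a) (Brascamp–Lieb [8].) For bounded smooth $f$, $\operatorname{Var}_\mu f\le\mathbb E_\mu\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$.

(b) (Bakry–Ledoux [5].) If $\nabla^2U\succeq I$, the $\delta$-neighborhood of any measurable set $A$ has measure at least $\Phi(\Phi^{-1}(\mu(A))+\delta)$.

## 3 Local Replicable Uniformity Testing Algorithm

**Algorithm Overview.** The seed has three independent parts: a compression of the domain, a cascade, and a threshold. The users help to evaluate the perturbed statistic, which is then compared with the threshold.

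*Compression.* Set
$$k=\min(n,\lceil1/\rho\rceil),\qquad J=\lceil64\log(4/\rho)\rceil,\qquad M=\lceil(kJ)^{1/h}\rceil,\qquad d=M^h,\qquad\gamma=\frac{\varepsilon}{32}\sqrt{\frac kn}.$$
Then $kJ\le d\le2^hkJ$. Partition $[n]$ into buckets $I_1,\dots,I_k$ of size at most $2n/k$. Draw independent uniform signs $\chi_{a,i}$ for $a\in[J]$ and $i\in[n]$. Define $f(i)\in\mathbb R^d$ by
$$f(i)_{(a,j)}=\chi_{a,i}\,\mathbf 1[i\in I_j]/J,\qquad a\in[J],\ j\in[k],$$
padded with zeros. Thus $\|f(i)\|_1=1$. Let $v=\mathbb E_{\mathbf p}f-\mathbb E_{U_n}f$.

*Cascade.* Let $L\ge2$ be the least integer with $d(1+eL)2^{2-L}\le\rho/8$, so $L=O(\log(1/\rho))$. Set
$$T_\ell=\frac{\gamma}{20d}\,L^{-\ell},\qquad0\le\ell\le h.$$
Let $S=\sum_{i\ge1}\Gamma_i^{-L}$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process on $(0,\infty)$.

Place the $d$ coordinates at the leaves of a complete $M$-ary tree, with leaves at level $0$ and root $o$ at level $h$. For a node $u$, let $\Omega_u$ be the set of $\pm1$ *words* on the leaves below $u$. A subscript $u$ on a vector denotes restriction to these leaves.

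For each internal node $u$ and each $w\in\Omega_u$, draw an independent copy $S_{u,w}$ of $S$. Put $b_u=0$ at leaves. For $u$ at level $\ell\ge1$, put
$$b_u(w)=\sum_{c\text{ child of }u}b_c(w_c)+T_\ell\log S_{u,w}.$$
The score of a word is $H_u(w)=\langle w,v_u\rangle+b_u(w)$. Finally, draw independent standard Gumbel variables $G_w$ for $w\in\Omega_o$, and let
$$H(w)=H_o(w)+T_hG_w,\qquad\Psi(v)=\max_wH(w),\qquad w^*=\arg\max_wH(w).$$
Let $\Psi_0=\mathbb E\Psi(0)$, a known constant. Given the seed, the only unknown part of any score is its inner product with $v$.

> **Algorithm 1.**
>
> **Seed:** the signs $\chi$, the cascade, and $r_0\sim\mathrm{Unif}[\gamma/4,3\gamma/4]$.
>
> 1. Give each leaf $u$ the list $\mathcal L_u=\{+1,-1\}$.
> 2. For $\ell=1,\dots,h$:
>    - For every node $c$ at level $\ell-1$ and every $w\in\mathcal L_c$, estimate $\langle w,v_c\rangle$ to within $T_h/(2M)$.
>    - For every node $u$ at level $\ell$, add these estimates to estimate $H_u$ on the product of its children's lists. Let $\mathcal L_u$ consist of the $L$ words with the largest estimates, or all the words if there are fewer.
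> 3. For every $w\in\mathcal L_o$, estimate $H(w)$ to within $\zeta=\sqrt{\rho\gamma T_h}/8$. Let $\hat w$ have the largest estimate.
> 4. Obtain an estimate $\hat\Psi$ of $H(\hat w)$ with mean absolute error at most $\rho\gamma/16$.
> 5. Accept if and only if $\hat\Psi-\Psi_0<r_0$.
>
> Each round uses new users and the procedure of Lemma 3.2. Each of the first $h+1$ rounds is given failure probability $\rho/(8(h+1))$.

We need four lemmas, which are proved in Appendix A. The first two use standard tools of local testing, namely random signs and randomized response (see [2]).

**Lemma 3.1 (Compression).** *If $\mathbf p=U_n$, then $v=0$. If $\mathbf p$ is $\varepsilon$-far from $U_n$, then $\|v\|_1\ge\gamma$ with probability at least $1-\rho/4$.*

**Lemma 3.2 (Parallel Measurement).** *Suppose each node $c$ of one level has a list of at most $L$ words. One round of $O(L\log(2dL/\delta)/(\alpha^2\eta^2))$ one-bit $\alpha$-private messages estimates all listed values $\langle w,v_c\rangle$ to within $\eta\in(0,1)$, with probability $1-\delta$. A single value can be estimated with mean absolute error $\eta$ from $O(1/(\alpha^2\eta^2))$ messages.*

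The next two lemmas hold for every fixed $v\in\mathbb R^d$, with probability taken over the cascade.

**Lemma 3.3 (Value of the Statistic).** *With probability at least $1-2e^{-d}$,*
$$\Big|\Psi(v)-\Psi_0-\sum_{i=1}^dT_0\log\cosh(v_i/T_0)\Big|\le4dT_0.$$

**Lemma 3.4 (Short Lists).** *With probability at least $1-\rho/8$, every internal node $u$, at level $\ell$ say, satisfies*
$$\#\{w\in\Omega_u:H_u(w)\ge H_u(w_u^*)-T_\ell\}\le L.$$
*Also, for every $z>0$, the two largest values of $H$ differ by at most $z$ with probability at most $z/T_h$.*

**Proof of Theorem 1.2.** Define the *ideal verdict* to be acceptance if and only if $\Psi(v)-\Psi_0<r_0$. It depends only on $\mathbf p$ and the seed.

*The ideal verdict is correct.* We have $dT_0=\gamma/20$, $2e^{-d}\le\rho/4$, and $\log\cosh z\ge|z|-1$. Apply Lemmas 3.1 and 3.3. Except with probability $\rho/2$, the value $\Psi(v)-\Psi_0$ is at most $\gamma/5$ if $\mathbf p$ is uniform, and at least $\gamma-5dT_0=3\gamma/4$ if $\mathbf p$ is far.

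It now suffices to show that, for every $\mathbf p$, a run returns the ideal verdict with probability at least $1-\rho/2$. Correctness and replicability then follow by union bounds.

*The search retains the maximizer.* Let $\mathcal E$ be the event that the list bound of Lemma 3.4 holds and all estimates in Steps 2 and 3 are accurate. Then $\Pr[\mathcal E]\ge1-\rho/4$. We claim that $w_u^*\in\mathcal L_u$ for every $u$ on $\mathcal E$.

This holds at the leaves. Suppose it holds at the children of a node $u$ at level $\ell$. Then $w_u^*$ is a candidate at $u$, and each candidate's score is estimated to within $T_h/2\le T_\ell/2$. Any candidate whose estimate is at least that of $w_u^*$ has true score at least $H_u(w_u^*)-T_\ell$. There are at most $L$ such words, including $w_u^*$, so $w_u^*$ is retained.

*The estimate is accurate.* On $\mathcal E$, Step 3 gives $0\le\Psi(v)-H(\hat w)\le2\zeta$. This difference is zero unless the two largest values of $H$ are within $2\zeta$ of each other. By Lemma 3.4,
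$$\mathbb E\big[|\hat\Psi-\Psi(v)|\,\mathbf 1_{\mathcal E}\big]\le2\zeta\cdot\frac{2\zeta}{T_h}+\frac{\rho\gamma}{16}=\frac{\rho\gamma}8.$$
The threshold $r_0$ is independent of these quantities and has density $2/\gamma$. Hence the run departs from the ideal verdict with probability at most $\rho/4+(2/\gamma)(\rho\gamma/8)=\rho/2$.

*Sample complexity.* We use $d\le2^hkJ$, $k\le2/\rho$, $\gamma^{-2}=O(n/(k\varepsilon^2))$ and $M^2\le16J^2\rho^{-2/h}$. Step 2 uses
$$O\Big(\frac{hL^2M^2}{\alpha^2T_h^2}\Big)=O\Big(\frac{hL^{2h+2}M^2d^2}{\alpha^2\gamma^2}\Big)=O\Big(h\,4^hJ^4L^{2h+2}\rho^{-2/h}\cdot\frac n{\alpha^2\varepsilon^2\rho}\Big)$$
users. Step 3 uses $O(L^2/(\alpha^2\rho\gamma T_h))=O(2^hJL^{h+2}n/(\alpha^2\varepsilon^2\rho))$. Step 4 uses
$$O\Big(\frac n{k\alpha^2\varepsilon^2\rho^2}\Big)=O\Big(\frac n{\alpha^2\varepsilon^2\rho}+\frac1{\alpha^2\varepsilon^2\rho^2}\Big).$$
Since $h,J,L=O(\log(1/\rho))$, the theorem follows. ∎

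## 4 Lower Bounds for Local Replicable Uniformity Testing

Let $N=\lfloor n/2\rfloor$. For $\theta\in[-1/2,1/2]^N$, let $\mathbf p_\theta$ give masses $(1+\theta_j)/n$ and $(1-\theta_j)/n$ to elements $2j-1$ and $2j$. A leftover element gets mass $1/n$. The TV distance from $\mathbf p_\theta$ to $U_n$ is $\|\theta\|_1/n$.

Fix a seed. Let $\mathrm{Acc}(\theta)$ be the acceptance probability under $\mathbf p_\theta$, and let $Y=(\omega,Y_1,\dots,Y_m)$ be the transcript. Its likelihood ratio with respect to $\theta=0$ is
$$\Lambda_Y(\theta)=\prod_{s=1}^m(1+\langle a_s,\theta\rangle),\qquad a_{s,j}=\frac{W_s(Y_s\mid2j-1)-W_s(Y_s\mid2j)}{\sum_iW_s(Y_s\mid i)}.$$
Since $\|a_s\|_1\le1$, every factor lies in $[1/2,3/2]$, and $\log\Lambda_Y$ is concave.

The next lemma is a form of the known trace bounds for local channels [3, 6]. Proofs omitted from this section are in Appendix B.

**Lemma 4.1 (Information Budget).** *Let $Q=3m\alpha^2/n$. For every $\theta$,*
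$$\mathbb E_\theta\sum_s|a_s|^2\le Q,\qquad\mathbb E_\theta|\nabla\log\Lambda_Y(\theta)|^2\le4Q,\qquad|\nabla\mathrm{Acc}(\theta)|\le\sqrt Q.$$

**Choosing the seed.** Put $t^*=600\varepsilon\le1/2$ and
$$B=(t^*)^2Q=\Theta(m\alpha^2\varepsilon^2/n).$$
Call a distribution $\pi$ on $[-1,1]^N$ *admissible* if $\Pr_{x\sim\pi}[\|x\|_1<N/200]\le0.04$. Our hard instances are $\theta=tx$, with independent $t\sim\mathrm{Unif}[0,t^*]$ and $x\sim\pi$. Write $\bar A(t)=\mathbb E_x\mathrm{Acc}(tx)$.

Since $N\ge n/3$, the distribution $\mathbf p_{t^*x}$ is $\varepsilon$-far whenever $\|x\|_1\ge N/200$. So each of the quantities
$$1-\mathrm{Acc}(0),\qquad\mathbb E_x\big[\mathrm{Acc}(t^*x)\mathbf 1_{\|x\|_1\ge N/200}\big],\qquad\mathbb E_{t,x}\big[2\mathrm{Acc}(tx)(1-\mathrm{Acc}(tx))\big]$$
has mean at most $\rho$ over the seed. By Markov's inequality, some seed makes all three at most $4\rho$. For that seed and $\rho\le0.01$,
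$$\bar A(0)\ge0.9,\qquad\bar A(t^*)\le0.1,\qquad\Pr_{t,x}\big[\tfrac14<\mathrm{Acc}(tx)<\tfrac34\big]\le11\rho.\tag{1}$$

Our main prior $\pi_*$ has independent coordinates with density $\frac{15}{16}(1-z^2)^2$ on $(-1,1)$. It is admissible. Indeed, $\|x\|_1<N/200$ forces at least half the coordinates to satisfy $|x_j|<1/100$, and each does so with probability at most $0.02$.

Lemma 4.1 alone gives only $|\bar A'|\le\sqrt{NQ}$. The main step of the lower bound removes the dimension.

**Proposition 4.2 (Lipschitz Continuity in the Scale).** *For the prior $\pi_*$, every seed, and every $t\in(0,1/2]$, we have $|\bar A'(t)|\le3\sqrt Q$.*

Call $t$ *critical* if $\bar A(t)\in[0.4,0.6]$. For $\pi_*$ and a seed satisfying (1), the proposition gives
$$B\ge\frac1{16},\qquad\Pr_t[t\text{ is critical}]\ge\frac1{15\sqrt B}.\tag{2}$$

**Proof of Theorem 1.3.** Use $\pi_*$ and fix a critical $t$. Let
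$$D_-=\{x:\mathrm{Acc}(tx)\le1/4\},\qquad D_+=\{x:\mathrm{Acc}(tx)\ge3/4\}.$$
By Markov's inequality, each has measure at most $0.8$. We claim that the complement of their union has measure $\Omega(B^{-1/2})$.

If $\pi_*(D_-)<0.1$, the complement has measure at least $0.1$. Otherwise $\pi_*(D_-)\in[0.1,0.8]$. The map $x\mapsto\mathrm{Acc}(tx)$ is $\sqrt B$-Lipschitz, so the $1/(4\sqrt B)$-neighborhood of $D_-$ avoids $D_+$. The negative log-density of $\pi_*$ has Hessian at least $4I$. By Fact 2.2(b), the measure of this neighborhood exceeds that of $D_-$ by $\Omega(B^{-1/2})$. This proves the claim.

Combining the claim with (1) and (2) gives $\rho=\Omega(1/B)$, that is, $m=\Omega(n/(\alpha^2\varepsilon^2\rho))$.

For the second term, let $\pi$ be the point mass at the all-ones vector and choose the seed for this prior. Then $\bar A$ is $\sqrt{NQ}$-Lipschitz, so (1) gives $11\rho\ge1/(2t^*\sqrt{NQ})$. Since $NQ\le2m\alpha^2$, we get $m=\Omega(1/(\alpha^2\varepsilon^2\rho^2))$. ∎

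For symmetric testers we use two more lemmas. Write $x^\uparrow$ for $x$ with its coordinates sorted.

**Lemma 4.3 (Gradient of a Symmetric Tester).** *A symmetric tester satisfies $\|\nabla\mathrm{Acc}(\theta)\|_1\le4Q\|\theta\|_\infty$.*

**Lemma 4.4 (Sorted Instances Are Close).** *For independent $x,x'\sim\pi_*$ and an integer $K\ge2$,*
$$\Pr\big[\|x^\uparrow-x'^\uparrow\|_\infty>2/K\big]=O(K^3\log K/N).$$

**Proof of Theorem 1.5.** Appendix C.1 gives the upper bounds. For the lower bounds we must show $B=\Omega(\rho^{-2})$.

(a) Let $\pi$ be uniform on $\{\pm1\}^N$, which gives the local swap family of [15]. Choose the seed as in (1), and put $I_x=\sum_s\mathbb E_0\langle a_s,x\rangle^2$. Without interaction, the law of $W_s$ does not depend on $\theta$. The Fisher information about $t$ along the ray $tx$ is therefore
$$\sum_s\mathbb E_0\frac{\langle a_s,x\rangle^2}{1+t\langle a_s,x\rangle}\le2I_x.$$
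By Cauchy–Schwarz, $t\mapsto\mathrm{Acc}(tx)$ is $\sqrt{I_x}$-Lipschitz.

We have $\mathbb E_xI_x\le Q$ and $\bar A(t^*)\le0.1$. Hence, with probability at least $1-1/4-0.4=0.35$, both $I_x\le4Q$ and $\mathrm{Acc}(t^*x)\le1/4$. On each such ray, $\mathrm{Acc}(tx)\in(1/4,3/4)$ for at least a $1/(4\sqrt B)$ fraction of $t$. Now (1) gives $11\rho\ge0.35/(4\sqrt B)$.

(b) Use $\pi_*$. We may assume $B\le\rho^{-2}$. By symmetry and Lemma 4.3,
$$|\mathrm{Acc}(tx)-\mathrm{Acc}(tx')|\le4B\|x^\uparrow-x'^\uparrow\|_\infty.$$
Apply Lemma 4.4 with $K=\lceil200B\rceil$. Since $n\ge\rho^{-7}$, for sufficiently small $c_0$ we obtain
$$\mathbb E_x|\mathrm{Acc}(tx)-\bar A(t)|\le\mathbb E_{x,x'}|\mathrm{Acc}(tx)-\mathrm{Acc}(tx')|\le0.04+O\big(\rho\log(1/\rho)\big)\le0.05.$$
At a critical $t$, Markov's inequality then puts $\mathrm{Acc}(tx)$ in $(1/4,3/4)$ with probability at least $2/3$. By (1) and (2), $11\rho\ge2/(45\sqrt B)$. ∎

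## A Omitted Proofs for the Upper Bound

### A.1 Compression and Measurement

**Proof of Lemma 3.1.** The uniform case is immediate. In the far case, let $\Delta=\mathbf p-U_n$ and
$$V_a=\sum_j\Big|\sum_{i\in I_j}\chi_{a,i}\Delta_i\Big|,\qquad D=\sum_j\Big(\sum_{i\in I_j}\Delta_i^2\Big)^{1/2}.$$
Then $\|v\|_1=J^{-1}\sum_aV_a$. By Cauchy–Schwarz, $D\ge2\varepsilon\sqrt{k/(2n)}$. Khintchine's inequality gives $\mathbb EV_a\ge D/\sqrt2\ge\varepsilon\sqrt{k/n}$, and Minkowski's inequality gives $\mathbb EV_a^2\le D^2$. By the Paley–Zygmund inequality,
$$\Pr\big[V_a\ge\tfrac\varepsilon2\sqrt{k/n}\big]\ge1/8.\tag{3}$$
By a Chernoff bound, this event occurs for at least $J/16$ values of $a$, except with probability $e^{-J/64}\le\rho/4$. In that case $\|v\|_1\ge\gamma$. ∎

**Proof of Lemma 3.2.** Split the users into $L$ groups, each responsible for one word $w_c$ from every list. For each user, draw fresh independent signs $\sigma_c$ and set
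$$\phi(i)=\sum_c\sigma_c\langle w_c,f(i)_c\rangle.$$
The nodes have disjoint sets of leaves, so $|\phi(i)|\le\|f(i)\|_1=1$. A user holding $X$ sends $y\in\{\pm1\}$ with mean $\kappa\phi(X)$, where $\kappa=\tanh(\alpha/2)\ge\alpha/3$. This is $\alpha$-private because $(1+\kappa)/(1-\kappa)=e^\alpha$.

For every $c$, the variable $\sigma_cy/\kappa$ is bounded by $1/\kappa$ and has mean $\langle w_c,(\mathbb E_{\mathbf p}f)_c\rangle$. Average it over the group and subtract the known value under $U_n$. Hoeffding's inequality and a union bound give the first claim. The variance bound $\kappa^{-2}$ gives the second. ∎

### A.2 Properties of the Cascade

We first analyze a single node. Parts (a) and (b) below are classical properties of stable weights.

**Lemma A.1.** *Let $\nu$ be a probability vector with full support on a finite set, and let $S_w$ be independent copies of $S$. Put $\Sigma=\sum_w\nu(w)^LS_w$ and $\mu(w)=\nu(w)^LS_w/\Sigma$. Then:*

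*(a) $\Sigma$ has the law of $S$;*

*(b) $\mathbb E\mu=\nu$;*

*(c) the expected mass of $\mu$ outside its $L$ largest atoms is at most $2^{2-L}$.*

*Proof.* Write $\nu(w)^LS_w=\sum_i(\Gamma_{w,i}/\nu(w))^{-L}$. The points $\Gamma_{w,i}/\nu(w)$ form a Poisson process of rate $\nu(w)$. Superposing these processes gives a unit-rate process $(\Gamma_i)$ with i.i.d. marks of law $\nu$, independent of the points. Thus $\Sigma=\sum_i\Gamma_i^{-L}$, and $\mu$ is obtained by placing mass $\Gamma_i^{-L}/\Sigma$ on the $i$-th mark. This proves (a) and (b).

The mass outside the first $L$ marks is at most $\sum_{i>L}(\Gamma_1/\Gamma_i)^L$. The ratio $\Gamma_1/\Gamma_i$ has law $\mathrm{Beta}(1,i-1)$, whose $L$-th moment is $\binom{L+i-1}L^{-1}$. The identity
$$\binom jL^{-1}=\frac L{L-1}\left[\binom{j-1}{L-1}^{-1}-\binom j{L-1}^{-1}\right]$$
then gives
$$\sum_{j\ge2L}\binom jL^{-1}=\frac L{L-1}\binom{2L-1}{L-1}^{-1}\le2^{2-L}.\qquad∎$$

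For $u$ at level $\ell$, define
$$Z_u=\sum_{w\in\Omega_u}e^{H_u(w)/T_\ell},\qquad\mu_u(w)=e^{H_u(w)/T_\ell}/Z_u.$$
If $u$ is internal, let $\nu_u=\bigotimes_c\mu_c$, where $c$ ranges over its children. Since $T_{\ell-1}=LT_\ell$,
$$e^{H_u(w)/T_\ell}=\Big(\prod_cZ_c\Big)^L\nu_u(w)^LS_{u,w}.\tag{4}$$
Let $\mathcal F_\ell$ be generated by the variables $S_{u,w}$ at levels at most $\ell$. Conditionally on $\mathcal F_{\ell-1}$, equation (4) shows that the measures $\mu_u$ at level $\ell$ are independent. Each arises from $\nu_u$ as in Lemma A.1, with normalizer $\Sigma_u=\sum_w\nu_u(w)^LS_{u,w}$.

**Proof of Lemma 3.3.** Summing (4) over $w$ gives
$$T_\ell\log Z_u=\sum_cT_{\ell-1}\log Z_c+T_\ell\log\Sigma_u.$$
By Lemma A.1(a), applied one level at a time, the $\Sigma_u$ are independent copies of $S$. By Fact 2.1, $\Psi(v)=T_h\log Z_o+T_hG$, where $G$ is standard Gumbel and independent of $\mathcal F_h$. Unrolling the recursion,
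$$\Psi(v)=\sum_iT_0\log\big(2\cosh(v_i/T_0)\big)+\Xi,\qquad\Xi=T_hG+\sum_{u\text{ internal}}T_{\mathrm{level}(u)}\log\Sigma_u.$$
The law of $\Xi$ does not depend on $v$. The quantity to be bounded is therefore $|\Xi-\mathbb E\Xi|$.

For $|\lambda|\le1/2$, a standard Gumbel variable satisfies
$$\mathbb Ee^{\lambda(G-\mathbb EG)}=\Gamma(1-\lambda)e^{-\lambda\mathbb EG}\le2,$$
where $\Gamma(\cdot)$ is the gamma function. By Campbell's formula,
$$\mathbb Ee^{-zS}=\exp\Big(-\int_0^\infty(1-e^{-zy^{-L}})\,dy\Big)=\exp(-C_Lz^{1/L})$$
for a finite constant $C_L>0$. So if $G'$ is an independent standard Gumbel variable, then
$$\Pr[\log S+G'\le z]=\mathbb E\exp(-Se^{-z})=\exp(-C_Le^{-z/L}).$$
Hence $T_\ell(\log S+G')$ is distributed as $T_{\ell-1}G$ plus a constant. By Jensen's inequality, the centered moment generating function of $T_\ell\log S$ is at most that of $T_{\ell-1}G$.

The variable $\Xi$ has at most $d$ independent summands, so $\mathbb Ee^{\pm(\Xi-\mathbb E\Xi)/(2T_0)}\le2^d$. Markov's inequality gives
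$$\Pr[|\Xi-\mathbb E\Xi|>4dT_0]\le2\cdot2^de^{-2d}\le2e^{-d}.\qquad∎$$

**Proof of Lemma 3.4.** We claim that, given $\mathcal F_\ell$, the word $w^*$ has law $\bigotimes_u\mu_u$, with the product taken over level $\ell$. For $\ell=h$ this is Fact 2.1. To pass from $\ell$ to $\ell-1$, take the conditional expectation given $\mathcal F_{\ell-1}$. The factors are conditionally independent and have means $\nu_u$ by Lemma A.1(b). This proves the claim.

Fix $u$ at level $\ell\ge1$ and condition on $\mathcal F_\ell$. Let $q$ be the mass of $\mu_u$ outside its $L$ largest atoms. If the list bound fails at $u$, then at least $L+1$ atoms have mass at least $\mu_u(w_u^*)/e$. In particular, $\mu_u(w_u^*)\le eq$. Since $w_u^*\sim\mu_u$, this has conditional probability at most $q+Leq$. Lemma A.1(c) and a union bound over at most $d$ internal nodes bound the failure probability by $d(1+eL)2^{2-L}\le\rho/8$.

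For the second statement, condition on $\mathcal F_h$. By Fact 2.1, a word $w$ beats every other word by more than $z$ with probability
$$\frac{\mu_o(w)e^{-z/T_h}}{\mu_o(w)e^{-z/T_h}+1-\mu_o(w)}\ge\mu_o(w)e^{-z/T_h}.$$
These events are disjoint, so one of them occurs with probability at least $e^{-z/T_h}\ge1-z/T_h$. ∎

## B Omitted Proofs for the Lower Bounds

All likelihood ratios below are polynomials whose coefficients are bounded uniformly in $Y$, and they are at least $2^{-m}$ on the parameter set. This justifies differentiation under expectations.

### B.1 Proof of Lemma 4.1

Given the past, message $y$ has probability $n^{-1}\sum_iW_s(y\mid i)$ under $\theta=0$.

For a one-bit channel, $|a_s|^2\le\|a_s\|_1\|a_s\|_\infty\le1/\sum_iW_s(Y_s\mid i)$. So the conditional mean of $|a_s|^2$ under $\theta=0$ is at most $2/n$. For an $\alpha$-private channel, $|a_{s,j}|\le(e^\alpha-1)/n\le2\alpha/n$, so $|a_s|^2\le2\alpha^2/n$. Passing to $\theta$ multiplies each conditional message probability by at most $3/2$. This proves the first bound.

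The summands of $\nabla\log\Lambda_Y(\theta)=\sum_sa_s/(1+\langle a_s,\theta\rangle)$ are martingale differences under $\theta$, and each has norm at most $2|a_s|$. This gives the second bound.

Finally, $\nabla\mathrm{Acc}(\theta)$ is the covariance of $\nabla\log\Lambda_Y(\theta)$ with the acceptance indicator, which has variance at most $1/4$. Cauchy–Schwarz gives the third bound. ∎

### B.2 Proof of Proposition 4.2

Let $P_Y(t)=\int\Lambda_Y(tx)\,d\pi_*(x)$. This is the likelihood ratio of the transcript when $x\sim\pi_*$ and $\theta=tx$. Write $\mathbb E$ for expectation in this joint experiment. The Fisher information about $t$ is
$$\mathcal I(t)=\mathbb E\big[(\log P_Y)'(t)^2\big]=-\mathbb E\big[(\log P_Y)''(t)\big],$$
and $|\bar A'(t)|\le\frac12\sqrt{\mathcal I(t)}$ by Cauchy–Schwarz. We will show that $\mathcal I(t)\le36Q$.

Fix $t$ and $Y$. Put $\tau_j=1-x_j^2$. Let $\mathbb E^Y$ denote expectation under the posterior, whose density is proportional to $\Lambda_Y(tx)\prod_j\tau_j^2$. Define
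$$g=\nabla_x\log\Lambda_Y(tx),\qquad\beta_j=\mathbb E^Y|g_j|,\qquad c_j=\frac{\mathbb E^Yx_j}{\mathbb E^Y\tau_j},\qquad V_j=x_j-c_j\tau_j.$$
The choice of $c_j$ makes $\mathbb E^YV=0$. We will change variables so that increasing $t$ moves the argument of the likelihood along $V$ rather than along $x$.

**Claim B.1.** *$|c_j|\le\beta_j/2$.*

*Proof.* Multiply the posterior density by $\tau_j$ or by $x_j$, and integrate the derivative in $x_j$. The boundary terms vanish, so
$$\mathbb E^Y[-6x_j+\tau_jg_j]=0,\qquad\mathbb E^Y[5-4/\tau_j+x_jg_j]=0.$$
The first identity gives $|\mathbb E^Yx_j|\le\min(1,\beta_j/6)$. The second identity and Jensen's inequality give $1/\mathbb E^Y\tau_j\le(5+\beta_j)/4$. Hence $|c_j|\le5\beta_j/24+\beta_j/4\le\beta_j/2$. ∎

**Claim B.2.** *$\mathbb E^Y\langle a,V\rangle^2\le5|a|^2$ for every $a\in\mathbb R^N$.*

*Proof.* Since $\log\Lambda_Y$ is concave, the negative log-density of the posterior has Hessian at least $\mathrm{diag}(4(1+x_j^2)/\tau_j^2)$. Apply Fact 2.2(a) to $\tau_j$:
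$$\operatorname{Var}^Y\tau_j\le\mathbb E^Y\frac{x_j^2\tau_j^2}{1+x_j^2}\le\frac12\mathbb E^Y\tau_j^2.$$
Thus $\mathbb E^Y\tau_j^2\le2(\mathbb E^Y\tau_j)^2$, and so $c_j^2\,\mathbb E^Y\tau_j^2\le2$. Now apply Fact 2.2(a) to the centered function $\langle a,V\rangle$:
$$\mathbb E^Y\langle a,V\rangle^2\le\frac14\sum_ja_j^2\,\mathbb E^Y\big[\tau_j^2(1+2c_jx_j)^2\big]\le\frac14\sum_ja_j^2\big(2+8c_j^2\,\mathbb E^Y\tau_j^2\big)\le5|a|^2.\qquad∎$$

For small $|\delta|$, the map $x_j\mapsto x_j-\delta c_j\tau_j$ is a diffeomorphism of $(-1,1)$ with derivative $1+2\delta c_jx_j$. It satisfies
$$1-(x_j-\delta c_j\tau_j)^2=\tau_j(1+2\delta c_jx_j-\delta^2c_j^2\tau_j),$$
$$(1+\delta)(x_j-\delta c_j\tau_j)=x_j+\delta V_j-\delta^2c_j\tau_j.$$
Make this substitution in the integral defining $P_Y((1+\delta)t)$. Writing $c\tau$ for the vector $(c_j\tau_j)_j$, we obtain $P_Y((1+\delta)t)/P_Y(t)=\mathbb E^Ye^{\varphi(\delta,x)}$, where
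$$\varphi(\delta,x)=\sum_j\Big[2\log(1+2\delta c_jx_j-\delta^2c_j^2\tau_j)+\log(1+2\delta c_jx_j)\Big]+\log\frac{\Lambda_Y\big(t(x+\delta V-\delta^2c\tau)\big)}{\Lambda_Y(tx)}.$$
Let primes on $\varphi$ denote derivatives in $\delta$ at $0$. Since $\varphi(0,x)=0$,
$$t^2(\log P_Y)''(t)=\mathbb E^Y\varphi''+\operatorname{Var}^Y\varphi'\ge\mathbb E^Y\varphi''.$$
Direct differentiation gives
$$-\varphi''=\sum_jc_j^2(4\tau_j+12x_j^2)+2\sum_jc_j\tau_jg_j+\sum_s\frac{t^2\langle a_s,V\rangle^2}{(1+t\langle a_s,x\rangle)^2}.$$
By Claim B.1, the first two sums have posterior means at most $3\sum_j\beta_j^2$ and $\sum_j\beta_j^2$. The vectors $a_s$ are determined by $Y$, so Claim B.2 bounds the posterior mean of the last sum by $20t^2\sum_s|a_s|^2$. Therefore
$$-t^2(\log P_Y)''(t)\le4\,\mathbb E^Y|g|^2+20t^2\sum_s|a_s|^2.$$
Average over $Y$. Lemma 4.1 gives $\mathbb E|g|^2\le4t^2Q$ and $\mathbb E\sum_s|a_s|^2\le Q$. Hence $\mathcal I(t)\le36Q$. ∎

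### B.3 Proof of Lemma 4.3

Negating $\theta_j$ swaps two labels, so $\mathrm{Acc}$ is even in each coordinate. If $\theta_j=0$, then $\partial_j\mathrm{Acc}(\theta)=0$. Otherwise, let $\theta'$ be $\theta$ with coordinate $j$ negated, and put
$$R=\Lambda_Y(\theta')/\Lambda_Y(\theta),\qquad D=-2\theta_j\,\partial_j\log\Lambda_Y(\theta).$$
We have $0\le-\partial_j^2\log\Lambda_Y\le4\sum_sa_{s,j}^2$. By Taylor's theorem,
$$0\le D-\log R\le8\theta_j^2\sum_sa_{s,j}^2.$$
Also $R-1-\log R\ge0$. These two nonnegative variables have the same mean under $\theta$, because $\mathbb E_\theta D=\mathbb E_\theta[R-1]=0$.

Let $\mathbf 1_{\rm acc}$ be the acceptance indicator. Symmetry gives $\mathbb E_\theta[\mathbf 1_{\rm acc}(R-1)]=\mathrm{Acc}(\theta')-\mathrm{Acc}(\theta)=0$. Thus
$$-2\theta_j\,\partial_j\mathrm{Acc}(\theta)=\mathbb E_\theta[\mathbf 1_{\rm acc}D]=\mathbb E_\theta[\mathbf 1_{\rm acc}(D-\log R)]-\mathbb E_\theta[\mathbf 1_{\rm acc}(R-1-\log R)].$$
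Both terms on the right lie between $0$ and $8\theta_j^2\,\mathbb E_\theta\sum_sa_{s,j}^2$. So $|\partial_j\mathrm{Acc}(\theta)|\le4|\theta_j|\,\mathbb E_\theta\sum_sa_{s,j}^2$. Sum over $j$ and apply Lemma 4.1. ∎

### B.4 Proof of Lemma 4.4

Divide $[-1,1]$ into cells at the points $z_i=-1+i/K$, $0\le i\le2K$. For $0<i<2K$, put $i'=\min(i,2K-i)$, and let $q_i$ be the smaller of the masses of the two cells adjacent to $z_i$.

The coordinate density is within constant factors of the squared distance to $\{\pm1\}$. Hence $q_i=\Omega(i'^2/K^3)$, and the empirical distribution function $F_x(z_i)$ has variance $O(i'^3/(K^3N))$. By Chebyshev's inequality, $F_x(z_i)$ deviates from its mean by more than $q_i/2$ with probability $O(K^3/(Ni'))$.

By a union bound, no such deviation occurs for $x$ or $x'$, except with probability $O(K^3\log K/N)$. In that case $F_x(z_i)\le F_{x'}(z_{i+1})$ and $F_{x'}(z_i)\le F_x(z_{i+1})$ for all $0\le i<2K$. Corresponding order statistics then differ by at most $2/K$. ∎

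## C Further Discussion and Omitted Proofs

### C.1 A Symmetric Non-Interactive Tester

The upper bound in Theorem 1.5 is the generic reduction of [14, 1], applied to a random-sign tester as in [2]. We include it to verify symmetry.

In one trial, draw *fresh* uniform signs $\chi\in\{\pm1\}^n$. Using randomized response with $O(n/(\alpha^2\varepsilon^2))$ users, estimate $\langle\chi,\mathbf p-U_n\rangle$ with error below $\varepsilon/(4\sqrt n)$, with probability at least $0.99$. Raise an alarm if the estimate has magnitude at least $\varepsilon/(4\sqrt n)$.

The alarm probability $q(\mathbf p)$ is invariant under relabeling. It is at most $0.01$ for $U_n$. By (3) with a single bucket, it is at least $0.11$ for far distributions.

Run $O(\rho^{-2})$ independent trials in parallel, and accept if the alarm frequency $\hat q$ is below a shared threshold $r\sim\mathrm{Unif}[0.04,0.08]$. The result differs from that of comparing $q(\mathbf p)$ with $r$ with probability at most $25\,\mathbb E|\hat q-q(\mathbf p)|\le\rho/2$. So this tester is correct and $\rho$-replicable. It is also one-bit, $\alpha$-private, symmetric and non-interactive.

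### C.2 Local Replicable Identity Testing

Goldreich [12] gives, for each known distribution $\mathbf q$ on $[n]$, a randomized map from $[n]$ to $[6n]$ with two properties. It sends $\mathbf q$ to $U_{6n}$, and it sends distributions $\varepsilon$-far from $\mathbf q$ to distributions $\varepsilon/3$-far from $U_{6n}$. As observed in [15], this reduction preserves replicability.

Each user can apply the map to their own sample before responding, which preserves both local constraints. Theorem 1.2 therefore holds for identity testing against any $\mathbf q$. By Theorem 1.3, it is optimal up to the factor $\rho^{-o(1)}$ in the worst case over $\mathbf q$.
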